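# Estimating the error distribution in nonparametric regression with arbitrary covariates: an exact approximation condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a heteroscedastic nonparametric regression model whose error is independent of the covariate. The covariate may have any distribution on any measurable space. We construct an estimator of the error distribution function with the uniform expansion that Neumeyer and Van Keilegom obtained for smooth multiple regression. The regression and variance functions are assumed bounded, with the variance bounded away from zero, and approximable in mean square by given linear spaces of dimension $N$ with error $o(N^{-1/4})$. The error needs four moments, and its distribution function four suitably decaying derivatives. With two such derivatives, the approximation error $o(N^{-1/2})$ suffices. Under regularity conditions on the basis and the error law, $o(N^{-1/4})$ is also necessary, for each ellipsoid of functions, for any estimator to have the expansion uniformly. For periodic Sobolev balls of mixed smoothness $s$ and uniform covariates, the criterion is $s>1/4$ in every dimension.

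**Key words:** Bias correction, Goodness-of-fit, Leverage, Mixed smoothness, Nonparametric regression, Residual distribution.

## 1 Introduction

Many procedures for checking a regression model start from an estimate of the distribution of its errors. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ satisfying

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ and has mean zero, variance one, distribution function $F$ and density $f$. Extending the univariate work of Akritas and Van Keilegom (2001), Neumeyer and Van Keilegom (2010, Theorem 2.1) showed for $X\in\mathbb R^d$ that the empirical distribution function $\widehat F$ of local polynomial residuals satisfies

$$\widehat F(y)-F(y)=n^{-1}\sum_{i=1}^n\psi_y(\varepsilon_i)+R_n(y),\qquad \sup_y|R_n(y)|=o_P(n^{-1/2}), \tag{1.2}$$

where

$$\psi_y(e)=I(e\le y)-F(y)+f(y)\Big\{e+\frac y2(e^2-1)\Big\}.$$

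They require more than $3d/2$ derivatives of $m$ and $\sigma$, a smooth covariate density bounded away from zero on a compact set, and six moments. Chown (2016) showed that $\psi_y$ is the efficient influence function.

Müller, Schick and Wefelmeyer (2009) treat homoscedastic errors, with Hölder smoothness above $3d/2$ and a covariate density bounded away from zero and infinity. They need less smoothness of $f$ than we shall. The same smoothness bound appears in Chown and Müller (2018) and, for Fourier series estimators, in Chown, Bissantz and Dette (2018). In all these results the regularity demanded of the regression function grows with the dimension.

In this paper the assumptions on dimension, design and differentiability of $m$ and $\sigma$ are replaced by one condition. Let $a_N$ bound the mean square distances of $m$ and $\sigma^2$ from a given linear space of dimension $N$. Suppose that $m$, $\sigma$ and $1/\sigma$ are bounded, that $E\varepsilon^4<\infty$, and that $F$ has four suitably decaying derivatives. We construct an estimator satisfying (1.2) whenever

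$$N^{1/4}a_N\to0. \tag{1.3}$$

Nothing is assumed about the distribution of $X$ or the structure of the spaces. Under the error assumptions of Neumeyer and Van Keilegom, $N^{1/2}a_N\to0$ suffices.

We also prove a converse. For each ellipsoid with semi-axes $a_N$ in a regular orthonormal system, and each regular error law, no estimator satisfies (1.2) uniformly unless (1.3) holds. There is no gap between the two conditions, not even a logarithmic one.

Several ideas are borrowed.

- The exponent $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988) and from variance estimation over Hölder classes (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). Linear approximation as a criterion for efficient estimation of functionals goes back to Ibragimov, Nemirovskii and Khas'minskii (1986).
- Quadratic and cubic corrections were developed by Kerkyacharian and Picard (1996) and Robins et al. (2008); see also the recent preprint arXiv:2612.28523. Products of independent fits are used by Newey and Robins (2018).
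- The exchangeability argument for leverages is that of Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2021). Comparison of fits across scales follows Lepski, Mammen and Spokoiny (1997).
- Our extrapolation step is related to Cook and Stefanski (1994) and Jochmans and Weidner (2018). The lower bound uses a random sign prior as in Ingster and Suslina (2003).

What allows these tools to work without design conditions or logarithmic losses is the independence in (1.1). Observations may be discarded or reweighted according to their covariates without changing the error law. We discard points where fits at different scales disagree, and we choose the weights to fit the bias correction.

Section 2 contains the estimator and its expansion, and Section 3 the converse. Section 4 gives examples and a goodness-of-fit test. The proofs are collected in the Appendix.

## 2 Estimation of the error distribution

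Let $X$ have distribution $P_X$ on a measurable space. Write $\|\cdot\|$ for the norm of $L_2(P_X)$, $\operatorname{dist}(g,V)=\inf_{v\in V}\|g-v\|$, and $\langle y\rangle=1+|y|$. The statistician chooses $q\in\{2,4\}$, linear spaces $V_1,V_2,\dots$ of measurable functions with $\dim V_N\le N$, and integers $k=k_n\to\infty$.

Put $n_0=\lfloor n/k\rfloor$ and $\kappa=\log k$. The first $6n_0$ observations are split into six blocks of size $n_0$.

We use least squares in the following form. Given a block of pairs $(X_i,U_i)$, numbered $1,\dots,n_0$, a space $V$ and a point $x$, let $H=(H_{ij})_{i,j=0}^{n_0}$ be the orthogonal projection onto $\{(v(x),v(X_1),\dots,v(X_{n_0})):v\in V\}$. The *leverage* and the *fit* at $x$ are

$$h(x)=H_{00},\qquad \widehat g(x)=\sum_{i=1}^{n_0}l_i(x)U_i,\qquad l_i(x)=\frac{H_{0i}}{1-H_{00}}, \tag{2.1}$$

with $l_i(x)=0$ if $h(x)=1$.

**Step 1: screened fits.** A screened fit uses two blocks and returns a function and a set. The function is the fit $\widetilde g$ from the first block with the space $V_{N_0}$. Denote its leverage by $\widetilde h$.

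If $q=2$, take $N_0=\lceil n^{1/2}/k^2\rceil$ and return the set $\{\widetilde h\le1/2\}$.

If $q=4$, take $N_0=\lceil n^{2/3}\rceil$. Let $N_j=2^jN_0$ and $\theta_j=N_j/n_0$ for $j=0,\dots,J$, where $J$ is the largest integer with $N_J\le n/k^3$. Let $\widehat g_j$ and $h_j$ be the fit and leverage from the second block with the space $V_{N_j}$. Return the set

$$\big\{\widetilde h\le1/2\big\}\cap\bigcap_{j=0}^J\big\{h_j\le\theta_j^{9/10},\ |\widehat g_j-\widetilde g|\le\theta_j^{2/5}\big\}. \tag{2.2}$$

Apply this to blocks 1 and 2 with responses $Y_i$. Call the set $A_1$, and clip the function to $[-\kappa,\kappa]$ to obtain $\widetilde m$. Apply it next to blocks 3 and 4, with responses $I_{A_1}(X_i)\{Y_i-\widetilde m(X_i)\}^2$ and spaces $I_{A_1}V_N$. Intersect the resulting set with $A_1$ to obtain $A_2$, and clip the function to $[1/\kappa,\kappa]$ to obtain $\widetilde\sigma^2$.

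**Step 2: residuals and weights.** For $i>4n_0$ define

$$\widehat\varepsilon_i=\frac{Y_i-\widetilde m(X_i)}{\widetilde\sigma(X_i)},\qquad Z_i=(Z_{i1},Z_{i2})=\Big(\widehat\varepsilon_i,\frac{\widehat\varepsilon_i^2-1}2\Big).$$

With $N_*=\lfloor n/k^3\rfloor$, let

$$W=I_{A_2}\cdot\operatorname{span}\big\{1,\ \widetilde m/\widetilde\sigma,\ v/\widetilde\sigma,\ v/\widetilde\sigma^2:\ v\in V_{N_*}\big\}.$$

For $\alpha=1,2$, let $\zeta_\alpha$ and $\zeta'_\alpha$ be the fits of the responses $I_{A_2}(X_i)Z_{i\alpha}$ with the space $W$, from blocks 5 and 6 respectively. Let $A$ be the part of $A_2$ on which both leverages are at most $1/2$, and let $\mathcal I=\{i>6n_0:X_i\in A\}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto $\{(v(X_i))_{i\in\mathcal I}:v\in W\}$. Put

$$\nu=\sum_{i\in\mathcal I}(1-\Pi_{ii}),\qquad w_i=\frac{1-\Pi_{ii}}\nu,\qquad \widehat G(y)=\sum_{i\in\mathcal I}w_iI(\widehat\varepsilon_i\le y).$$

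**Step 3: moments of the fitting error.** For $\alpha,\beta,\gamma\in\{1,2\}$, with sums over $\mathcal I$, let

$$\widehat\mu_\alpha=\sum_iw_iZ_{i\alpha},\qquad
\widehat\mu_{\alpha\beta}=\frac1\nu\sum_{i\ne j}\Pi_{ij}Z_{i\alpha}Z_{j\beta},\qquad
\widehat\mu_{\alpha\beta\gamma}=\sum_iw_iZ_{i\alpha}\zeta_\beta(X_i)\zeta'_\gamma(X_i).$$

For a function $\phi$ that is smooth near $0\in\mathbb R^2$, set

$$\widehat L\phi=\phi(0)+\sum_{p=1}^{q-1}\frac1{p!}\sum_{\alpha_1,\dots,\alpha_p}\partial_{\alpha_1}\cdots\partial_{\alpha_p}\phi(0)\,\widehat\mu_{\alpha_1\dots\alpha_p}. \tag{2.3}$$

**Step 4: extrapolation.** Let $\tau=(kn)^{-1/(2q)}$. For $y\in\mathbb R$ and $j=0,\dots,q-1$ put

$$y_j=y+j\tau\langle y\rangle,\qquad D_j(z)=\frac1{\langle y\rangle}\Big\{\frac{y_j-z_1}{(1+2z_2-z_1^2)^{1/2}}-y\Big\}.$$

Let $c_0(y),\dots,c_{q-1}(y)$ solve the linear equations

$$\sum_{j=0}^{q-1}c_j(y)\,\widehat L(D_j^p)=I(p=0),\qquad p=0,\dots,q-1. \tag{2.4}$$

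The estimator is

$$\widehat F(y)=\sum_{j=0}^{q-1}c_j(y)\,\widehat G(y_j). \tag{2.5}$$

If the construction fails, for instance because $\nu=0$ or (2.4) is singular, put $\widehat F(y)=0$.

The conditions are as follows.

- **(C1)** $\operatorname{dist}(m,V_N)\le a_N$ and $\operatorname{dist}(\sigma^2,V_N)\le a_N$ for all $N$, where $N^{1/q}a_N\to0$.
- **(C2)** $|m|\le C_0$ and $1/C_0\le\sigma^2\le C_0$ for some constant $C_0$.
- **(C3)** $E\varepsilon^4<\infty$, $F$ is $q$ times differentiable, and $\sup_y\langle y\rangle^p|F^{(p)}(y)|<\infty$ for $p=1,\dots,q$.
- **(C4)** $k\to\infty$, $k\le\log n$, and $k^p\epsilon_n\to0$ for every $p$, where $\epsilon_n=\sup_{N\ge n^{1/3}}N^{1/q}a_N$.

Under (C1), condition (C4) is met by $k=\lfloor\min\{\log n,\log(1/\epsilon_n)\}\rfloor$. If $a_N=O(N^{-r})$ for some $r>1/q$, then $k=\lfloor\log n\rfloor$ works and $r$ need not be known. The estimator does not use $C_0$ or $P_X$.

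**Theorem 2.1** *Let $q=2$ or $q=4$ and assume (C1)–(C4). Then the estimator (2.5) satisfies*

$$\widehat F(y)-F(y)=n^{-1}\sum_{i=1}^n\psi_y(\varepsilon_i)+R_n(y),\qquad \sup_{y}|R_n(y)|=o_P(n^{-1/2}).$$

*For fixed $F$, this holds uniformly over all $(P_X,m,\sigma)$ that satisfy (C1) and (C2) with the same $(a_N)$ and $C_0$.*

**Corollary 2.2** *Under the same conditions, $n^{1/2}(\widehat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process $\mathbb Z$ with covariance function $E[\psi_y(\varepsilon)\psi_{y'}(\varepsilon)]$.*

Neumeyer and Van Keilegom assume that $F$ is twice continuously differentiable, $\sup_y|y^2f'(y)|<\infty$ and $E|Y|^6<\infty$. This implies (C3) with $q=2$.

Note that (2.5) is not their estimator, and that it need not be monotone. Its tuning constants are chosen for the proof rather than for small samples.

## 3 Necessity of the approximation condition

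Fix $P_X$, an orthonormal sequence $u_1,u_2,\dots$ in $L_2(P_X)$, and a positive nonincreasing sequence $(a_N)$. Consider the ellipsoid

$$\mathcal E=\Big\{g=\sum_j\vartheta_ju_j:\ \sum_j\vartheta_j^2/a_j^2\le1,\ \sup_x|g(x)|\le\tfrac12\Big\}.$$

We impose a regularity condition on the system and one on the error law.

- **(C5)** $\sup_N\|N^{-1}\sum_{j\le N}u_j^2\|<\infty$, and $N^{-3/4}\sup_x|\sum_{j\le N}s_ju_j(x)|\to0$ in probability, where the $s_j$ are independent symmetric random signs.
- **(C6)** For each of the maps $T_a(e)=e+a$ and $T_a(e)=(1+a)^{1/2}e$, and for small $|a|$, the law of $T_a(\varepsilon)$ has a density $\Lambda_a$ with respect to the law of $\varepsilon$. Moreover $E\{\Lambda_a(\varepsilon)-1-a\dot\Lambda(\varepsilon)\}^2=O(a^4)$ for some $\dot\Lambda\in L_2(F)$.

Conditions (C3) with $q=4$ and (C6) hold for the standardized normal and logistic laws, and for Student laws with more than four degrees of freedom.

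**Theorem 3.1** *Assume (C3) with $q=4$, (C5) and (C6). An estimator satisfying (1.2) uniformly over $m\in\mathcal E$ and $\sigma^2-1\in\mathcal E$ exists if and only if*

$$N^{1/4}a_N\to0.$$

*The condition is already necessary in the submodel $m\equiv0$. If $F$ is not normal, it is also necessary in the submodel $\sigma\equiv1$.*

The theorem concerns each ellipsoid and each error law separately, rather than a worst case among them. It characterizes the uniform expansion. We make no claim about consistency at rate $n^{-1/2}$ when the condition fails, nor about necessity of (C1) for $q=2$.

## 4 Examples and model tests

In the examples we assume (C2) and (C3). Statements of necessity also assume (C6).

**Example 4.1** Let $X$ have any distribution on $[0,1]^d$, possibly singular or with atoms, and let $m$ and $\sigma^2$ be Hölder of order $s$. Piecewise polynomials of degree $\lceil s\rceil$ on regular grids give $a_N=O(N^{-s/d})$. Hence $s>d/2$ suffices for $q=2$, and $s>d/4$ for $q=4$.

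**Example 4.2** Let $q=4$, and let $X$ have a bounded density on $[0,1]^d$. Suppose that the Fourier coefficients $g_\omega$ of $m$ and of $\sigma^2$ satisfy

$$\sum_{\omega\in\mathbb Z^d}\lambda(\omega)^{2s}|g_\omega|^2\le C,\qquad \lambda(\omega)=\prod_{l=1}^d(1+|\omega_l|).$$

Order the real trigonometric system by increasing $\lambda$. The number of frequencies with $\lambda(\omega)\le T$ is of order $T(\log T)^{d-1}$. The semi-axes are therefore of order $N^{-s}(\log N)^{(d-1)s}$, and $s>1/4$ suffices for every $d$. For $s<1/2$ this class contains discontinuous functions, such as indicators of boxes.

For uniform $X$, condition (C5) holds. Indeed $u_j^2\le2$, and the random sum has Lipschitz constant $O(N^2)$. Hoeffding's inequality on a grid of mesh $N^{-2}$ then bounds its supremum by $O_P((N\log N)^{1/2})$. Thus the uniform expansion is attainable exactly when $s>1/4$. For the isotropic weight $\lambda(\omega)=1+|\omega|$, the same argument gives the criterion $s>d/4$.

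**Example 4.3** Let $q=4$, and let $X\in[0,1]^{\mathbb N}$ have a bounded density with respect to the product of uniform laws. In Example 4.2 take $\lambda(\omega)=\prod_l(1+l|\omega_l|)$, over integer sequences with finitely many nonzero terms. For every $p>1$, the number of frequencies with $\lambda(\omega)\le T$ is at most

$$T^p\prod_{l\ge1}\Big\{1+2\sum_{i\ge1}(1+li)^{-p}\Big\}=O(T^p).$$

Hence $a_N=O(N^{-r})$ for all $r<s$. So $s>1/4$ suffices even with infinitely many covariates.

The expansion also yields a test of $H_0:F=F_0$, based on $T_{KS}=n^{1/2}\sup_y|\widehat F(y)-F_0(y)|$. The law of $\mathbb Z$ depends only on the error distribution, so critical values can be simulated under $H_0$.

**Corollary 4.4** *Assume (C1)–(C4) with $F=F_0$. Let $r$ be bounded, with $\int y^pr(y)\,dF_0(y)=0$ for $p=0,1,2$. If the errors have law $(1+n^{-1/2}r)\,dF_0$, then*

$$T_{KS}\xrightarrow{d}\sup_y\Big|\mathbb Z(y)+\int_{-\infty}^yr\,dF_0\Big|.$$

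The choice $r=0$ gives the null distribution.

## Appendix: Proofs

Until the proof of Theorem 3.1 we assume (C1)–(C4) and take $n$ large. We write $a\lesssim b$ if $a\le C\kappa^Cb$, and $O_*(b)$ for $O_P(\kappa^Cb)$. The constant $C$ does not depend on $n$, $y$, $P_X$, $m$ or $\sigma$, so all bounds have the uniformity stated in Theorem 2.1. Since $\kappa=\log k$, we have $O_*(k^{-c})=o_P(1)$ for every $c>0$. Put

$$\rho^2=k^{-1}n^{-1/2}.$$

The Euclidean norm is $|\cdot|$ and the Frobenius norm is $|\cdot|_F$.

For all real $y$ and $D$,

$$\Big|F(y+\langle y\rangle D)-\sum_{p=0}^{q-1}\frac{\langle y\rangle^pF^{(p)}(y)}{p!}D^p\Big|\le C|D|^q,\qquad |F(y+\langle y\rangle D)-F(y)|\le C|D|. \tag{A.1}$$

For $|D|\le1/2$ this follows from Taylor's theorem and (C3), since every intermediate point $t$ has $\langle t\rangle\ge\langle y\rangle/2$. For $|D|>1/2$, bound each term separately.

**Lemma A.1** *Consider (2.1) for i.i.d. pairs and $\dim V\le N$. Let $g=E(U\mid X=\cdot)$ be bounded, and put*

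$$b(x)=\sum_il_i(x)g(X_i)-g(x),\qquad K(x,x')=\sum_il_i(x)l_i(x').$$

*Then $K(x,x)\le2h(x)$ whenever $h(x)\le1/2$. If $X,X'$ are new independent covariates, then*

$$Eh(X)\le N/n_0,\qquad E\big[b(X)^2I(h(X)\le\tfrac12)\big]\le4\operatorname{dist}(g,V)^2,$$

$$E\big[K(X,X')^2I(h(X)\le\tfrac12,\ h(X')\le\tfrac12)\big]\le16N/n_0^2.$$

**Proof.** As $H$ is a projection, $K(x,x)=h(x)/(1-h(x))$ when $h(x)<1$. Take $x=X$. The $n_0+1$ covariates are exchangeable and $\operatorname{tr}H\le N$, which gives the bound on $Eh(X)$.

Let $\mathbf g$ be the vector of values of $g$ at these points. Then $b(X)=-(\mathbf g-H\mathbf g)_0/(1-H_{00})$ if $H_{00}<1$. Exchangeability gives

$$E(\mathbf g-H\mathbf g)_0^2=(n_0+1)^{-1}E|\mathbf g-H\mathbf g|^2\le\operatorname{dist}(g,V)^2,$$

and the bound on $b$ follows.

For the last bound, let $\mathbf v(x)$ be the vector of values of a basis of $V$, and let $\Sigma=\sum_i\mathbf v(X_i)\mathbf v(X_i)^t$. If $\mathbf v(x)$ is outside the range of $\Sigma$, some $v\in V$ vanishes at all $X_i$ but not at $x$, and then $h(x)=1$. Otherwise the Sherman–Morrison formula on that range gives $l_i(x)=\mathbf v(x)^t\Sigma^+\mathbf v(X_i)$. Thus $K(x,x')=\mathbf v(x)^t\Sigma^+\mathbf v(x')$ when both leverages are at most $1/2$.

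Let $\mathbf K$ be the $2\times2$ matrix of values of $K$ on $\{X,X'\}$. Let $H'$ be the projection formed from the block together with both new points. By the Woodbury formula, its $2\times2$ submatrix for the new points is $\mathrm{Id}-(\mathrm{Id}+\mathbf K)^{-1}$. The off-diagonal entry is $K(X,X')/\det(\mathrm{Id}+\mathbf K)$, and the determinant is at most $4$. Since $|H'|_F^2\le N$, exchangeability bounds the expected square of each off-diagonal entry of $H'$ by $N/n_0^2$. $\square$

**Lemma A.2** *Suppose that $g=E(U\mid X=\cdot)$ is bounded, $\operatorname{Var}(U\mid X)\lesssim1$, and $\operatorname{dist}(g,V_N)\le a_N+\eta$ for all $N$ and some $\eta\ge0$. Then the screened fit $\widetilde g$ and its set $B$ satisfy*

$$EP_X(B^c)\lesssim k^{-1/5}+n^{4/15}\eta^2,\qquad E\int_B\min(1,|\widetilde g-g|)^q\,dP_X\lesssim\rho^2+\eta^2.$$

**Proof.** All functions are evaluated at a new covariate $X$. Put $\Delta=|\widetilde g-g|$. Lemma A.1 gives

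$$P(\widetilde h>\tfrac12)\le2N_0/n_0,\qquad E[\Delta^2I(\widetilde h\le\tfrac12)]\lesssim N_0/n_0+a_{N_0}^2+\eta^2. \tag{A.2}$$

For $q=2$ we have $N_0/n_0\lesssim\rho^2$ and $a_{N_0}^2\le\epsilon_n^2k^2n^{-1/2}\le\rho^2$, which proves the lemma in that case.

Let $q=4$ and $\lambda_j=\theta_j^{2/5}$. Then

$$n^{-1/3}\le\theta_0\lesssim kn^{-1/3},\qquad \theta_J\lesssim k^{-2},\qquad a_{N_j}^2\le\epsilon_n^2N_j^{-1/2}.$$

In particular the second bound in (A.2) is $\lesssim kn^{-1/3}+\eta^2$.

Let $\Omega$ be the event that all leverage conditions in (2.2) hold. By Markov's inequality,

$$P(\Omega^c)\le2\theta_0+\sum_j\theta_j^{1/10}\lesssim k^{-1/5}.$$

Write $\widehat g_j-g=b_j+\xi_j$, where $b_j$ is the bias from Lemma A.1. Condition on $X$, the first block, and the covariates of the second block. This fixes $\Omega$, $\Delta$ and all $b_j$. On $\Omega$, the variable $\xi_j$ then has mean zero and variance $\lesssim\theta_j^{9/10}$. Moreover $E[b_j^2I_\Omega]\lesssim a_{N_j}^2+\eta^2$.

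If $\Omega$ holds and $X\notin B$, then $\Delta>\lambda_0/3$, or $|b_j|>\lambda_j/3$ for some $j$, or $|\xi_j|>\lambda_j/3$ for some $j$. By Chebyshev's inequality this has probability

$$\lesssim(kn^{-1/3}+\eta^2)\sum_j\lambda_j^{-2}+\sum_j\theta_j^{1/10}\lesssim kn^{-1/15}+n^{4/15}\eta^2+k^{-1/5}.$$

This proves the first assertion.

For the second, put $M_j=\lambda_j+|\xi_j|$. If $X\in B$, then $\Delta\le2\max(|b_j|,M_j)$ for every $j$. We claim that in this case

$$\min(1,\Delta)^4\le4\Delta^2M_0^2+16\sum_{j=1}^Jb_{j-1}^2M_j^2+4b_J^2. \tag{A.3}$$

Consider the first $j$ with $\Delta\le2M_j$. If $j=0$, the first term suffices. If $j\ge1$, then also $\Delta\le2|b_{j-1}|$, and the $j$th summand suffices. If there is no such $j$, then $\Delta\le2|b_J|$, and the last term suffices.

On $\Omega$ the conditional second moment of $M_j$ is $\lesssim\lambda_j^2$. Hence the expectation of (A.3) over $\{X\in B\}\subset\Omega$ is

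$$\lesssim\lambda_0^2kn^{-1/3}+\sum_{j=1}^J\lambda_j^2a_{N_{j-1}}^2+a_{N_J}^2+\eta^2
\lesssim k^2n^{-3/5}+\epsilon_n^2n_0^{-1/2}\sum_j\theta_j^{3/10}+\epsilon_n^2k^{3/2}n^{-1/2}+\eta^2.$$

By (C4) this is $\lesssim\rho^2+\eta^2$. $\square$

Let $\mathcal G$ be the $\sigma$-field generated by blocks 1 to 4 and all the covariates. The set $\mathcal I$, the matrix $\Pi$ and the weights are $\mathcal G$-measurable. The errors $\varepsilon_i$, $i>4n_0$, are independent of $\mathcal G$. Define the functions

$$z_1=\frac{m-\widetilde m}{\widetilde\sigma},\qquad z_2=\frac12\Big(\frac{\sigma^2}{\widetilde\sigma^2}-1+z_1^2\Big),\qquad S=\frac\sigma{\widetilde\sigma}=(1+2z_2-z_1^2)^{1/2},$$

and put $z=(z_1,z_2)$. From now on we abbreviate $\mathbf z_i=z(X_i)=(z_{i1},z_{i2})$ and $S_i=S(X_i)$. Then

$$\widehat\varepsilon_i=z_{i1}+S_i\varepsilon_i,\qquad E(Z_i\mid\mathcal G)=\mathbf z_i.$$

By (C2), (C3) and the clipping, each of $|\mathbf z_i|$, $S_i$, $1/S_i$ and $E(|Z_i|^2\mid\mathcal G)$ is $\lesssim1$. Also $|S_i-1|\lesssim|\mathbf z_i|$.

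**Lemma A.3** *We have $\nu/n\to1$ in probability, and*

$$\delta^q:=n^{-1}\sum_{i\in\mathcal I}|\mathbf z_i|^q=O_*(\rho^2).$$

*If $q=4$, there are $v_1,v_2\in W$, depending only on blocks 1 to 4, with $E\|I_{A_2}z_\alpha-v_\alpha\|^2\lesssim\rho^2$ for $\alpha=1,2$.*

**Proof.** Lemma A.2 with $\eta=0$ gives $EP_X(A_1^c)\lesssim k^{-1/5}$ and $E\int_{A_1}|\widetilde m-m|^q\,dP_X\lesssim\rho^2$.

Condition on blocks 1 and 2. The responses in blocks 3 and 4 have regression function $g=I_{A_1}\{\sigma^2+(m-\widetilde m)^2\}$ and conditional variance $\lesssim1$. Lemma A.2 applies with $\eta=\|I_{A_1}(m-\widetilde m)^2\|$, and $E\eta^2\lesssim\rho^2$. For the resulting fit $\widetilde g$ we have, on $A_1$,

$$|\widetilde\sigma^2-\sigma^2|\lesssim\min(1,|\widetilde g-g|)+|m-\widetilde m|.$$

It follows that $EP_X(A_2^c)\to0$ and

$$E\int_{A_2}|z|^q\,dP_X\lesssim\rho^2. \tag{A.4}$$

This gives the bound on $\delta$.

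Since $\dim W\le4n/k^3$, Lemma A.1 shows that $EP_X(A_2\setminus A)\to0$. Hence $|\mathcal I|/n\to1$ in probability, and the same holds for $\nu/n=(|\mathcal I|-\operatorname{tr}\Pi)/n$.

Finally, let $v,v'\in V_{N_*}$ be best approximations of $m$ and $\sigma^2$. Take

$$v_1=I_{A_2}(v-\widetilde m)/\widetilde\sigma,\qquad v_2=I_{A_2}(v'/\widetilde\sigma^2-1)/2.$$

Then $\|I_{A_2}z_\alpha-v_\alpha\|^2\lesssim a_{N_*}^2+\int_{A_2}z_1^4\,dP_X$. For $q=4$, the last assertion follows from (C4) and (A.4). $\square$

We now work on the event $\nu\ge n/2$, where $0\le w_i\le2/n$. Unless stated otherwise, sums over $i$ run through $\mathcal I$. Put

$$\mu_{\alpha_1\dots\alpha_p}=\sum_iw_iz_{i\alpha_1}\cdots z_{i\alpha_p}.$$

**Lemma A.4** *We have*

$$\widehat\mu_1-\mu_1=\sum_iw_i\varepsilon_i+o_P(n^{-1/2}),\qquad \widehat\mu_2-\mu_2=\frac12\sum_iw_i(\varepsilon_i^2-1)+o_P(n^{-1/2}).$$

*If $q=4$, then $\widehat\mu_{\alpha\beta}-\mu_{\alpha\beta}$ and $\widehat\mu_{\alpha\beta\gamma}-\mu_{\alpha\beta\gamma}$ are $o_P(n^{-1/2})$.*

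**Proof.** *First order.* We have

$$Z_i-\mathbf z_i=\big(S_i\varepsilon_i,\ z_{i1}S_i\varepsilon_i+S_i^2(\varepsilon_i^2-1)/2\big).$$

Given $\mathcal G$, the two remainders are therefore centred, with variance $\lesssim\sum_iw_i^2|\mathbf z_i|^2\lesssim\delta^2/n$.

*Second order.* Let $q=4$ and write $z_{\cdot\alpha}=(z_{i\alpha})_{i\in\mathcal I}$. The choice $w_i=(1-\Pi_{ii})/\nu$ gives the identity

$$E(\widehat\mu_{\alpha\beta}\mid\mathcal G)-\mu_{\alpha\beta}=-\nu^{-1}z_{\cdot\alpha}^t(\mathrm{Id}-\Pi)z_{\cdot\beta}.$$

By Lemma A.3,

$$|(\mathrm{Id}-\Pi)z_{\cdot\alpha}|^2\le\sum_i\{z_{i\alpha}-v_\alpha(X_i)\}^2=O_*(n\rho^2).$$

The conditional bias is thus $O_*(\rho^2)$.

The matrix $\Pi-\operatorname{diag}\Pi$ has zero diagonal, operator norm at most one, and squared Frobenius norm at most $\dim W$. So the terms of $\widehat\mu_{\alpha\beta}$ that are linear in $Z_i-\mathbf z_i$ have conditional variance $\lesssim\delta^2/n$. The bilinear term has conditional variance $\lesssim\dim W/n^2\lesssim1/(nk^3)$. All these contributions are $o_P(n^{-1/2})$.

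*Third order.* For $i\in\mathcal I$ write

$$\zeta_\beta(X_i)=z_{i\beta}+b_i+\xi_i,\qquad \zeta'_\gamma(X_i)=z_{i\gamma}+b'_i+\xi'_i,$$

where $b_i,b_i'$ are the biases from Lemma A.1. Given $\mathcal G$, the vectors $\xi$, $\xi'$ and $(Z_i-\mathbf z_i)_{i\in\mathcal I}$ are independent and centred.

Let $K$ and $K'$ be the matrices of the kernels of Lemma A.1 for blocks 5 and 6, evaluated at $(X_i)_{i\in\mathcal I}$. Their diagonal entries are at most one. Applying Lemma A.1 conditionally on blocks 1 to 4, together with Lemma A.3, gives

$$|b|^2=O_*(n^{1/2}/k),\qquad \operatorname{tr}K=O_P(n/k^2),\qquad |K|_F^2=O_P(n/k). \tag{A.5}$$

The same bounds hold for $b'$ and $K'$. Recall also that $\sum_i|\mathbf z_i|^4=O_*(n^{1/2}/k)$.

The conditional bias of $\widehat\mu_{\alpha\beta\gamma}$ is $\sum_iw_iz_{i\alpha}(z_{i\beta}b_i'+b_iz_{i\gamma}+b_ib_i')$. By the Cauchy–Schwarz inequality its modulus is

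$$\lesssim n^{-1}\Big\{\Big(\sum_i|\mathbf z_i|^4\Big)^{1/2}(|b|+|b'|)+|b|\,|b'|\Big\}=O_*(\rho^2).$$

The centred part is $Q_1+Q_2+Q_3+Q_4$, where

$$Q_1=\sum_iw_i(Z_{i\alpha}-z_{i\alpha})\zeta_\beta(X_i)\zeta'_\gamma(X_i),\qquad Q_2=\sum_iw_iz_{i\alpha}(z_{i\gamma}+b_i')\xi_i,$$

$$Q_3=\sum_iw_iz_{i\alpha}(z_{i\beta}+b_i)\xi_i',\qquad Q_4=\sum_iw_iz_{i\alpha}\xi_i\xi_i'.$$

Conditional independence gives

$$\begin{aligned}
E(Q_1^2\mid\mathcal G)&\lesssim n^{-2}\sum_i(|\mathbf z_i|^2+b_i^2+K_{ii})(|\mathbf z_i|^2+b_i'^2+K'_{ii})\\
&\lesssim n^{-2}\big(n\delta^2+\operatorname{tr}K+|b|^2+|b'|^2+|b|^2|b'|^2\big)=O_*(n^{-1}k^{-2}).
\end{aligned}$$

For any $\mathcal G$-measurable vector $t$ we have $E\{(t^t\xi)^2\mid\mathcal G\}\lesssim t^tKt\le|t|^2|K|_F$. Hence

$$E(Q_2^2\mid\mathcal G)\lesssim n^{-2}\Big(\sum_i|\mathbf z_i|^4+|b'|^2\Big)|K|_F=O_*(n^{-1}k^{-3/2}),$$

and likewise for $Q_3$. Lastly, expanding $Q_4$ in the independent errors of blocks 5 and 6 gives

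$$E(Q_4^2\mid\mathcal G)\lesssim\sum_{i,j}w_iw_jz_{i\alpha}z_{j\alpha}K_{ij}K'_{ij}\lesssim n^{-2}|K|_F|K'|_F=O_*(n^{-1}k^{-1}).$$

Each of the four terms is thus $o_P(n^{-1/2})$. $\square$

**Lemma A.5** *Let $G(y)=\sum_iw_iF((y-z_{i1})/S_i)$. For every constant $C_1$,*

$$\sup_{|F(y')-F(y)|\le C_1\tau}\Big|\widehat G(y')-G(y')-\sum_iw_i\{I(\varepsilon_i\le y)-F(y)\}\Big|=o_P(n^{-1/2}).$$

**Proof.** Condition on $\mathcal G$. Form a grid from $\pm\infty$ and the $j/n$-quantiles, $0<j<n$, of the continuous distribution functions $F$ and $G$. It has at most $2n$ points, and both functions increase by at most $1/n$ between neighbours. By monotonicity it suffices, up to an error $2/n$, to consider grid pairs with $|F(y')-F(y)|\le C_1\tau+2/n$.

For such a pair the expression is a sum of independent centred variables bounded by $4/n$. By (A.1), its variance is at most

$$\sum_iw_i^2\big|F((y'-z_{i1})/S_i)-F(y)\big|\lesssim(\tau+\delta)/n.$$

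Bernstein's inequality and a union bound show that the maximum over the pairs is

$$O_*\big(\{(\tau+\delta)\log n/n\}^{1/2}+\log n/n\big)=o_P(n^{-1/2}).\qquad\square$$

**Proof of Theorem 2.1.** All estimates below are uniform in $y$.

We first show that (2.4) has a bounded solution. Since $\tau^q=k^{-1/2}n^{-1/2}$, Lemma A.3 gives $\delta=o_P(\tau)$. By Lemma A.4 and Hölder's inequality,

$$\widehat\mu_{\alpha_1\dots\alpha_p}=O(\delta^p)+O_P(n^{-1/2})=o_P(\tau^p),\qquad 1\le p<q.$$

We have $D_j(0)=j\tau$, and the derivatives of $D_j$ up to order $q$ are bounded by an absolute constant on $\{|z|\le1/4\}$. Hence a partial derivative of order $p'$ of $D_j^p$ at zero is $O(\tau^{\max(p-p',0)})$. It follows that

$$\tau^{-p}\widehat L(D_j^p)=j^p+o_P(1),$$

with $0^0=1$. The Vandermonde matrix $(j^p)$ is invertible. So with probability tending to one, (2.4) has a unique solution for all $y$, and $c_j(y)=O_P(1)$. The equation for $p=0$ reads $\sum_jc_j(y)=1$.

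Next we expand $G$. Define $L$ as in (2.3), with $\mu$ in place of $\widehat\mu$. Thus $L\phi$ is the $w$-weighted average, over the points $\mathbf z_i$, of the Taylor polynomial of $\phi$ of degree $q-1$.

For $p<q$, the function $D_j^p$ differs from this polynomial at $\mathbf z_i$ by $\lesssim|\mathbf z_i|^q$. For $|\mathbf z_i|\le1/4$ this is Taylor's theorem, and otherwise both quantities are $\lesssim1$. Also $|D_j(\mathbf z_i)|\lesssim\tau+|\mathbf z_i|$. Since $G(y_j)=\sum_iw_iF(y+\langle y\rangle D_j(\mathbf z_i))$, inequality (A.1) yields

$$G(y_j)=\sum_{p=0}^{q-1}\frac{\langle y\rangle^pF^{(p)}(y)}{p!}L(D_j^p)+O_*(\tau^q+\delta^q).$$

The remainder is $o_P(n^{-1/2})$. Using (2.4), we obtain

$$\sum_jc_j(y)G(y_j)=F(y)-\sum_{p=1}^{q-1}\frac{\langle y\rangle^pF^{(p)}(y)}{p!}\sum_jc_j(y)(\widehat L-L)(D_j^p)+o_P(n^{-1/2}). \tag{A.6}$$

By Lemma A.4, only the first derivatives contribute to $\widehat L-L$ at order $n^{-1/2}$. For $p\ge2$ the gradient of $D_j^p$ at zero is $O(\tau)$. For $p=1$ it equals $-\langle y\rangle^{-1}(1,y)+O(\tau)$. Therefore (A.6) becomes

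$$\sum_jc_j(y)G(y_j)=F(y)+f(y)\{(\widehat\mu_1-\mu_1)+y(\widehat\mu_2-\mu_2)\}+o_P(n^{-1/2}).$$

By (A.1), $|F(y_j)-F(y)|\le C\tau$. Lemmas A.4 and A.5, together with $\sum_jc_j(y)=1$, now give

$$\widehat F(y)-F(y)=\sum_iw_i\psi_y(\varepsilon_i)+o_P(n^{-1/2}). \tag{A.7}$$

It remains to replace the weights by $1/n$. For fixed real numbers $t_i$,

$$E\sup_y\Big|\sum_it_i\psi_y(\varepsilon_i)\Big|\le C\Big(\sum_it_i^2\Big)^{1/2}. \tag{A.8}$$

For the indicator part of $\psi_y$, symmetrize, order the errors, and apply Doob's inequality to the resulting partial sums. For the remaining part, use $E\varepsilon^4<\infty$ and the boundedness of $\langle y\rangle f(y)$.

Set $w_i=0$ for $i\notin\mathcal I$. Since $\sum_iw_i=1$ and $w_i\le1/\nu$,

$$\sum_{i>6n_0}(w_i-1/n)^2\le1/\nu-1/n=o_P(1/n).$$

Applying (A.8) conditionally on $\mathcal G$ shows that the weights in (A.7) may be replaced by $1/n$ for all $i>6n_0$. By (A.8) again, the first $6n_0$ observations contribute $O_P(n_0^{1/2}/n)=o_P(n^{-1/2})$ to $n^{-1}\sum_{i=1}^n\psi_y(\varepsilon_i)$. $\square$

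**Proof of Corollary 2.2.** The class $\{\psi_y\}$ is Donsker. Indeed, each $\psi_y$ is the sum of a centred indicator of a half-line and a bounded linear combination of the square integrable functions $e$ and $e^2-1$. The assertion follows from Theorem 2.1. $\square$

**Proof of Theorem 3.1.** For sufficiency, apply Theorem 2.1 with $V_N=\operatorname{span}\{1,u_1,\dots,u_{N-1}\}$ and $C_0=2$.

For necessity, suppose that $a_n\ge cn^{-1/4}$ along a subsequence, for some $c>0$, and restrict $n$ to it. Consider the submodel $Y=T_{g(X)}(\varepsilon)$, $g\in\mathcal E$, for either map in (C6). Taylor's theorem gives $E\psi_y(T_a(\varepsilon))=B_ya^2+o(a^2)$, where

$$B_y=\tfrac12\{f'(y)+yf(y)\}\quad\text{(location)},\qquad B_y=\tfrac18y\{3f(y)+yf'(y)\}\quad\text{(scale)}.$$

The first expression vanishes identically only for the standard normal density. The second cannot vanish identically, since $f$ would then be a multiple of $|y|^{-3}$ on each half-line. In each case covered by the theorem, we may therefore fix $y$ with $B_y\ne0$.

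*The prior.* For random signs $s=(s_1,\dots,s_n)$ let

$$g_s=cn^{-3/4}\sum_{j\le n}s_ju_j.$$

Then $\|g_s\|^2=c^2n^{-1/2}$, and the coefficients of $g_s$ satisfy the ellipsoid constraint. By (C5),

$$E\int g_s^4\,dP_X\le3c^4n^{-3}\Big\|\sum_{j\le n}u_j^2\Big\|^2=O(1/n),$$

and $\sup|g_s|\to0$ in probability. Hence there are $\eta_n\to0$ and a set of signs, of probability at least $1/2$, on which

$$\int g_s^4\,dP_X\le C/n,\qquad \sup|g_s|\le\eta_n.$$

Let $\pi$ be the uniform law on this set. For large $n$, all the corresponding $g_s$ belong to $\mathcal E$. Let $\overline P$ be the resulting mixture law of the sample, and let $P_0$ be its law for $g=0$.

*The likelihood ratio.* Write $\Lambda_a=1+a\dot\Lambda+r_a$, and put $t(a)=\frac a2E\dot\Lambda(\varepsilon)^2+E[\dot\Lambda(\varepsilon)r_a(\varepsilon)]$. By (C6), for small $a$ and $a'$ we have $|t(a)|\le C|a|$ and

$$E[\Lambda_a(\varepsilon)\Lambda_{a'}(\varepsilon)]=1+E[(\Lambda_a(\varepsilon)-1)(\Lambda_{a'}(\varepsilon)-1)]\le1+a\,t(a')+a't(a)+Ca^2a'^2.$$

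Let $s,s'$ be independent with law $\pi$. Then $n\int g_s^2g_{s'}^2\,dP_X\le C$. The inequality $1+x\le e^x$, the Cauchy–Schwarz inequality and symmetry give

$$E_{P_0}\Big(\frac{d\overline P}{dP_0}\Big)^2\le C\,E\exp\Big\{2n\int g_s\,t(g_{s'})\,dP_X\Big\}.$$

For fixed $s'$ the exponent is linear in $s$. Removing the restriction on $s$ costs a factor of at most $2$. By $\cosh x\le e^{x^2/2}$ and Bessel's inequality, the expectation over $s$ is then at most

$$2\exp\big\{2c^2n^{1/2}\|t(g_{s'})\|^2\big\}\le C.$$

The second moment of the likelihood ratio is thus bounded. Consequently, events whose $P_0$-probability tends to zero also have $\overline P$-probability tending to zero.

*The contradiction.* Suppose that an estimator $F_n^*$ satisfies (1.2) uniformly over the submodel. Put

$$\Gamma_n=n^{1/2}\{F_n^*(y)-F(y)\}-n^{-1/2}\sum_{i=1}^n\psi_y(Y_i).$$

Under $P_0$ we have $Y_i=\varepsilon_i$, so $\Gamma_n\to0$ in probability. The same must then hold under $\overline P$. On the other hand, the uniform expansion gives, under the mixture,

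$$\Gamma_n=-n^{-1/2}\sum_{i=1}^n\{\psi_y(Y_i)-\psi_y(\varepsilon_i)\}+o_P(1).$$

Given $s$, the summands are i.i.d. Their second moment is at most

$$\sup_{|a|\le\eta_n}E\{\psi_y(T_a(\varepsilon))-\psi_y(\varepsilon)\}^2\to0.$$

Their mean is $(B_y+o(1))\|g_s\|^2=(B_y+o(1))c^2n^{-1/2}$, uniformly in $s$. Hence $\Gamma_n\to-B_yc^2\ne0$ in $\overline P$-probability, a contradiction. $\square$

**Proof of Corollary 4.4.** Under $H_0$, the log likelihood ratio of the alternative is

$$n^{-1/2}\sum_{i=1}^nr(\varepsilon_i)-\frac12\int r^2\,dF_0+o_P(1).$$

The alternatives are therefore contiguous, so the expansion of Theorem 2.1 around $F_0$ and asymptotic tightness carry over to them. By Le Cam's third lemma (van der Vaart and Wellner, 1996, Section 3.10), the limit process is shifted by $\int\psi_y\,r\,dF_0=\int_{-\infty}^yr\,dF_0$. The continuous mapping theorem completes the proof. $\square$

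## References

**M. G. Akritas and I. Van Keilegom** (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

**P. M. Aronow and P. Lopatto** (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

**P. J. Bickel and Y. Ritov** (1988). *Estimating integrated squared density derivatives: sharp best order of convergence estimates.* Sankhyā Ser. A 50, 381–393.

**J. Chown** (2016). *Efficient estimation of the error distribution function in heteroskedastic nonparametric regression with missing data.* arXiv:1610.08768.

**J. Chown, N. Bissantz and H. Dette** (2018). *Goodness-of-fit testing the error distribution in multivariate indirect regression.* arXiv:1812.02409.

**J. Chown and U. U. Müller** (2018). *Detecting heteroskedasticity in nonparametric regression using weighted empirical processes.* J. Roy. Statist. Soc. Ser. B 80, 951–974.

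**J. R. Cook and L. A. Stefanski** (1994). *Simulation-extrapolation estimation in parametric measurement error models.* J. Amer. Statist. Assoc. 89, 1314–1328.

**E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang** (2026). *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach.* arXiv:2609.08783.

**J. Forster and M. K. Warmuth** (2002). *Relative expected instantaneous loss bounds.* J. Comput. System Sci. 64, 76–102.

*Higher-order deep debiasing for nonlinear functionals of regression* (2026). Preprint, arXiv:2612.28523.

**I. A. Ibragimov, A. S. Nemirovskii and R. Z. Khas'minskii** (1986). *Some problems on nonparametric estimation in Gaussian white noise.* Theory Probab. Appl. 31, 391–406.

**Yu. I. Ingster and I. A. Suslina** (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

**K. Jochmans and M. Weidner** (2018). *Inference on a distribution from noisy draws.* arXiv:1803.04991.

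**G. Kerkyacharian and D. Picard** (1996). *Estimating nonquadratic functionals of a density using Haar wavelets.* Ann. Statist. 24, 485–507.

**O. V. Lepski, E. Mammen and V. G. Spokoiny** (1997). *Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors.* Ann. Statist. 25, 929–947.

**J. Mourtada, T. Vaškevičius and N. Zhivotovskiy** (2021). *Distribution-free robust linear regression.* arXiv:2102.12919.

**U. U. Müller, A. Schick and W. Wefelmeyer** (2009). *Estimating the error distribution function in nonparametric regression with multivariate covariates.* Statist. Probab. Lett. 79, 957–964.

**N. Neumeyer and I. Van Keilegom** (2010). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* J. Multivariate Anal. 101, 1067–1078. Numbering and conditions are quoted from Preprint 2008-01, University of Hamburg.

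**W. K. Newey and J. M. Robins** (2018). *Cross-fitting and fast remainder rates for semiparametric estimation.* arXiv:1801.09138.

**J. Robins, L. Li, E. Tchetgen and A. van der Vaart** (2008). *Higher order influence functions and minimax estimation of nonlinear functionals.* IMS Collections 2, 335–421.

**Y. Shen, C. Gao, D. Witten and F. Han** (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

**A. W. van der Vaart and J. A. Wellner** (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

**L. Wang, L. D. Brown, T. T. Cai and M. Levine** (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.
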